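# Risk-Level Interpolation in CVaR Value Iteration: Sharp Error Bounds and Optimal Grids

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the interpolation error of the conditional-value-at-risk (CVaR) value iteration of Chow, Tamar, Mannor and Pavone, measured against the fixed point of their Bellman operator. Let the total cost lie in $[0,1]$, let $H=1/(1-\gamma)$ be the effective horizon, and let $L=\log(1+1/\alpha)$ for a confidence level $\alpha$. For a logarithmic grid of ratio $\theta$, we improve the known error term $H(\theta-1)$ to $\sqrt H(\theta-1)$ and show that this is sharp. Our main result is that $N$ well-placed points per state give error $O(\min\{H,N\}L/N^2)$. This bound is of second order on fine grids and independent of the horizon on coarse ones. With a matching lower bound, it shows that for $\alpha\le1/2$ an accuracy $\Delta$ below a constant multiple of $1/L$ requires $\Theta(\min\{\sqrt{HL/\Delta},\,L/\Delta\})$ points in the worst case. The original analysis requires at least order $HL/\Delta$.

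## 1 Introduction

Dynamic programming for the CVaR of a discounted cost in a Markov decision process (MDP) needs an extra, continuous state variable. Chow, Tamar, Mannor and Pavone [4] take this variable to be the confidence level, and interpolate linearly between finitely many levels. Their main theorem (Theorem 7 of [4]) bounds the resulting error by $O(H(\theta-1)+H\epsilon)$ times the range of the total cost. Here $\theta$ is the ratio of consecutive levels and $\epsilon$ controls the first grid cell.

The number of levels determines both the storage and the cost of an iteration. In this paper we ask how many levels are needed, and where they should be placed.

*Literature review*: The operator of [4] comes from the decomposition of Pflug and Pichler [12]. Hau et al. [9] showed that it is exact for policy evaluation, but that its fixed point can lie strictly below the optimal static CVaR; see also [7]. The theorem of [4] is therefore false as a statement about the static optimum. What its proof establishes is a bound on the distance to the fixed point, and this is the bound we improve. Ding and Feinberg [5] study the operator through a game in which an opponent updates the level, and Stanko and Macek [16] evaluate it quickly by sorting slopes. We know of no later improvement of the interpolation bound.

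A different approach tracks the accumulated cost [2]. It does converge to the static optimum, and Muni et al. [11] prove error $O(H/(\alpha N))$ with $N$ grid points. For a fixed policy, all these methods have the same target. In that case the categorical method [15] has CVaR error at most the horizon times the grid spacing (see [3], for finite horizons), and $N$ moments give Wasserstein error $O(1/N)$ [6], hence CVaR error $O(1/(\alpha N))$. These are all first-order bounds.

*Contributions*: First, we give a sharp analysis of the grid used in [4]. Second, we show that state-dependent grids do much better. Third, we prove matching lower bounds, which already hold for Markov chains. Constants are omitted in the following summary.

| Grid | Error | Points for accuracy $\Delta$ |
|---|---|---|
| Logarithmic, bound of [4] | $H(\theta-1)+H\epsilon$ | at least $HL/\Delta$ |
| Logarithmic, this paper | $\sqrt H(\theta-1)+H\epsilon$ | depends on the first cell |
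| Best grid fixed in advance | $\sqrt H L/N$ | $\sqrt H L/\Delta$, tight |
| Best state-dependent grid | $\min\{H,N\}L/N^2$ | $\min\{\sqrt{HL/\Delta},\,L/\Delta\}$, tight |

Several tools are borrowed. Second-order approximation of a single concave function is classical [14], and compressing the value function after each backup is the idea behind [8]. Bounding the error of a monotone scheme through a regularized subsolution goes back to Krylov [10]; see also [1]. We also use the categorical projection [15], van der Corput's ordering of the dyadic points, and Lindeberg's replacement method. The main new ingredients are the horizon-independent construction of Appendix A.5 and the two lower bounds.

*Organization*: Section 2 sets up the problem, and Section 3 gives two lemmas on the Bellman operator. Section 4 states the error bounds and Section 5 the lower bounds. Section 6 concludes. All proofs are in Appendix A.

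## 2 Preliminaries, Problem Formulation, and Motivation

### 2.1 Conditional Value-at-Risk

For a bounded cost $Z$ and $y\in(0,1]$, following [13],

$$y\,\mathrm{CVaR}_y(Z)=\min_{w\in\mathbb R}\{wy+\mathbb E(Z-w)^+\}. \tag{1}$$

We call $w\mapsto\mathbb E(Z-w)^+$ the *call function* of $Z$. The function $f(y)=y\,\mathrm{CVaR}_y(Z)$ is concave, its slopes are the quantiles of $Z$, and $\mathbb E(Z-w)^+=\max_{y\in[0,1]}\{f(y)-wy\}$. Thus laws on $[0,1]$ correspond one-to-one to continuous concave functions $f$ with $f(0)=0$ and slopes in $[0,1]$. Atoms correspond to linear pieces.

We write $Z\le_{\rm cx}Z'$ if $\mathbb E\phi(Z)\le\mathbb E\phi(Z')$ for all convex $\phi$. Equivalently, the means agree and the call functions are ordered.

### 2.2 Markov Decision Processes

We consider finite state and action sets $\mathcal X$ and $\mathcal A$, transition probabilities $P(x'|x,a)$, and a discount factor $\gamma\in[1/2,1)$. Expectation over $x'\sim P(\cdot|x,a)$ is written $\mathbb E_{x'}$. Put

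$$H=\frac1{1-\gamma},\qquad L=\log\Big(1+\frac1\alpha\Big).$$

Costs are normalized so that $c=c(x,a)\in[0,1-\gamma]$. The total cost $Z=\sum_t\gamma^tc(x_t,a_t)$ then lies in $[0,1]$. For costs in $[-C_{\max},C_{\max}]$, all errors below are multiplied by $2C_{\max}H$. Constants hidden in $O$, $\Omega$ and $\Theta$ are absolute.

### 2.3 Problem Formulation

We work with $F(x,y)=yV(x,y)$. On functions that are continuous and concave in $y\in[0,1]$, the Bellman operator of [4] reads

$$\mathbf TF(x,y)=\min_{a}\Big\{cy+\gamma\max_{z\in[0,1]^{\mathcal X}:\ \mathbb E_{x'}z(x')=y}\mathbb E_{x'}F(x',z(x'))\Big\}.$$

A *grid* $Y$ assigns to each state a finite set $Y(x)\subset[0,1]$ containing $0$ and $1$. Its *size* is $\max_x|Y(x)|$. It is *common* if $Y(x)$ does not depend on $x$. Let $\mathcal I_Y$ denote linear interpolation in $y$ at these points. Value iteration with linear interpolation is

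$$F_0=0,\qquad F_{k+1}=\mathbf T\mathcal I_{Y_k}F_k,\qquad V_k=F_k/y. \tag{2}$$

Both $\mathbf T$ and $\mathbf T\mathcal I_Y$ preserve concavity and are $\gamma$-contractions (see [4] and Lemma 3). Denote their fixed points by $F^*=yV^*$ and $F_Y=yV_Y$. Our problem is to bound $V^*-V_k$ and $V^*-V_Y$.

The grids of [4] are $Y_k(x)=\{0=y_1<y_2<\dots<1\}$ with, for some $\theta>1$,

$$y_{i+1}\le\theta y_i\quad(i\ge2),\qquad V_k(x,0^+)-V_k(x,y_2)\le\epsilon. \tag{3}$$

For these grids, the proof in [4] gives $V^*-V_k=O\big(H(\theta-1)+H\epsilon+H\gamma^k\big)$.

### 2.4 Motivation: What the Fixed Point Computes

The operator $\mathbf T$ describes a robust control problem. An opponent multiplies the transition probabilities by factors $z(x')/y$, whose product along a trajectory may not exceed $1/\alpha$, and the controller observes the remaining allowance. The relation to CVaR is known [9, 12]; we include a short proof.

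**Proposition 1 (Meaning of the Fixed Point).** *For every policy started at $x$, $V^*(x,y)\le\mathrm{CVaR}_y(Z)$. Equality holds for a Markov chain, that is, when there is a single action.*

With several actions, $V^*$ can be strictly below the CVaR of every policy [9, Theorem 3.2]. No choice of grid removes that gap, and we make no claim about it.

## 3 Bellman Equation in Conjugate Form

Our upper bounds come from approximate subsolutions of the Bellman equation. These are easier to build from call functions. Let $Z_x$ have the law corresponding to $F^*(x,\cdot)$, and let $W^*(x,\cdot)$ be its call function.

**Lemma 2 (Conjugate Form).** *Let $J$ be $[0,1]$ or $[0,2]$. Let each $U(x,\cdot)$ be convex on $J$ with slopes in $[-1,0]$, and put $U^\flat(x,y)=\min_{w\in J}\{wy+U(x,w)\}$. Then*

$$\mathbf TU^\flat(x,y)=\min_a\min_{v\in J}\big\{(c+\gamma v)y+\gamma\,\mathbb E_{x'}U(x',v)\big\}. \tag{4}$$

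*The functions $F_k$, $F_Y$ and $F^*$ correspond to laws on $[0,1]$, and*

$$W^*(x,c+\gamma v)\le\gamma\,\mathbb E_{x'}W^*(x',v)\qquad\text{for all }x,\ a\text{ and }v\in\mathbb R. \tag{5}$$

**Lemma 3 (Comparison).** *The operators $\mathbf T$ and $\mathcal I_Y$ are monotone. For an affine function $\ell(y)$, they satisfy $\mathbf T(F+\ell)=\mathbf TF+\gamma\ell$ and $\mathcal I_Y(F+\ell)=\mathcal I_YF+\ell$. Moreover:*

1. *$F_k\le F^*$ and $F_Y\le F^*$. If $Y_k=Y$ for all $k$, then $0\le V_Y-V_k\le\gamma^k$.*
2. *If $G$ is continuous and concave in $y$ and $G\le\mathbf T\mathcal I_YG+\ell$, then $F_Y\ge G-H\ell$.*

By the second property, we may measure the interpolation error on a function $G$ of our choice. The analysis in [4] measures it on the iterates, whose kinks can cause a first-order error at every step.

## 4 Value Iteration with Linear Interpolation

We begin with grids that do not adapt to the MDP. For $m\ge1$, define the shifted logarithmic grid

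$$S_m=\{\alpha(e^{iL/m}-1):\ i=0,\dots,m\}.$$

**Theorem 4 (Error Bound for Logarithmic Grids).** *For every MDP and every state:*

1. *Under condition (3), for all $y\in(0,1]$,*
$$0\le V^*-V_k\le6\sqrt H(\theta-1)+\gamma H\epsilon+\gamma^k.$$
2. *For the common grid $Y=S_{N-1}$ and all $y\ge\alpha$, we have $0\le V^*-V_Y\le48\sqrt HL/N$.*

The first part concerns the algorithm of [4] without any change. To do better, we let the points follow the slopes of the value function.

> **Algorithm 1: CVaR Value Iteration with Slope-Adapted Interpolation**
>
> 1. Given $N\ge2$ and $\alpha$, set $m=\lfloor N/2\rfloor$ and $F_0=0$.
> 2. For $k=0,1,\dots$:
>    - Let $Y_k(x)$ consist of $S_m$ and, for each $i=1,\dots,m-1$, one maximizer of $y\mapsto F_k(x,y)-iy/m$.
>    - Set $F_{k+1}=\mathbf T\mathcal I_{Y_k}F_k$.

All iterates are piecewise linear, and the inner maximum in $\mathbf T$ can be computed by merging sorted lists of slopes, as in [16].

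**Theorem 5 (Error Bound for State-Dependent Grids).** *Let $N\ge2$ and $\alpha\in(0,1]$. For every MDP, the following bounds hold simultaneously at all states and all levels $y\ge\alpha$.*

1. *Algorithm 1 uses grids of size at most $N$ and satisfies*
$$0\le V^*-V_k\le\frac{18HL}{N^2}+\gamma^k.$$
2. *There is a single grid $Y$ of size at most $N$ for which (2) satisfies*
$$0\le V^*-V_k\le O\Big(\frac{\min\{H,N\}\,L}{N^2}\Big)+\gamma^k.$$

Thus $O(L/\Delta)$ points per state give accuracy $\Delta$, however large the horizon and the state space are. The grid in part 2 is built from $F^*$. That part therefore bounds the number of points needed, and not the time needed to find them.

The hard case is $N\le H$, where each backup may lose only $O(L/(NH))$. This can be far less than the error of the best $N$-piece approximation of a single function, so the approximations at different states must be coordinated. We replace each law $Z_x$ by a discrete law, using a rule that preserves inequalities between mixtures *exactly*. Transitions and the choice of action then cause no loss. The only loss comes from the cost and the discounting, which move each outcome by $O(1/H)$ per step.

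## 5 Worst-Case Examples

The following lower bounds use Markov chains. By Proposition 1, they are errors in the true CVaR.

**Theorem 6 (Lower Bounds).** *Let $\gamma\in[1/2,1)$, $\alpha\in(0,1/2]$, $N\ge2$ and $K=\min\{H,N\}$.*

1. *For every common grid $Y$ of size at most $N$, there is a Markov chain with a state $x_0$ such that*
$$(V^*-V_Y)(x_0,\alpha)=\Omega\big(\min\{1,\sqrt HL/N\}\big).$$
*If $y_{i+1}=\theta y_i$ for all $i\ge2$, there is a chain with error $\Omega(\min\{1,\sqrt H(\theta-1)\})$, however small $y_2$ is.*
2. *There is a Markov chain with a state $x_0$ such that, for every sequence of state-dependent grids of size at most $N$ and every $k$,*
$$(V^*-V_k)(x_0,\alpha)=\Omega\Big(\min\Big\{\frac{KL}{N^2},\frac{\sqrt K}N\Big\}\Big).$$

Part 2 matches Theorem 5 whenever $N\ge L\sqrt K$. For fixed $\alpha$, it matches for all $N$ and $\gamma$. If $N<L\sqrt K$, it shows that the error is $\Omega(1/L)$. Solving the bounds for $N$ gives the following.

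**Corollary 7 (Number of Interpolation Points).** *There is an absolute constant $c_0>0$ such that, for $\alpha\le1/2$ and $0<\Delta\le c_0/L$, the grid size needed to guarantee $V^*-V_Y\le\Delta$ at level $\alpha$ is*

- *$\Theta(\sqrt HL/\Delta)$ for a common grid chosen before the MDP;*
- *$\Theta(\min\{\sqrt{HL/\Delta},\,L/\Delta\})$ for a state-dependent grid chosen after it.*

## 6 Conclusion

Logarithmic spacing, as proposed in [4], is optimal up to constants among grids fixed in advance, once it is shifted near zero. The spacing term in its error is smaller by a factor $\sqrt H$ than was known. Adapting the points to the state reduces their number to at most the square root of the original requirement, and also to a bound that does not involve the horizon.

Two questions remain open. One is the dependence on $\alpha$ for accuracies coarser than $1/L$. The other is whether the horizon-independent grid can be found by an iteration that never stores more than $O(N)$ points per state.

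## A Proofs of Theoretical Results

Symbols introduced inside a subsection are local to it. We use one elementary fact twice. If the slopes of a concave function $f$ on $[u,v]$ lie in an interval of length $s$, then

$$0\le f(y)-\mathrm{chord}(y)\le s\,\frac{(y-u)(v-y)}{v-u}\le s\min\Big\{y-u,\frac{v-u}4\Big\}. \tag{6}$$

### A.1 Proofs of Lemmas 2 and 3

Monotonicity is clear. The affine shift rule for $\mathbf T$ follows from $\mathbb E_{x'}z(x')=y$, and the rule for $\mathcal I_Y$ is immediate. Constant shifts and monotonicity show that $\mathbf T$ and $\mathbf T\mathcal I_Y$ are $\gamma$-contractions in the supremum norm.

To prove (4), extend $U(x,\cdot)$ to $\mathbb R$ with slope $-1$ to the left of $J$ and slope $0$ to the right. Convex duality gives $\max_{z\in[0,1]}\{U^\flat(x,z)-vz\}=U(x,v)$ for all $v$. Let $g(y)$ be the inner maximum in $\mathbf TU^\flat$. It is concave and upper semicontinuous, and

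$$\max_y\{g(y)-vy\}=\mathbb E_{x'}\max_z\{U^\flat(x',z)-vz\}=\mathbb E_{x'}U(x',v).$$

Hence $g(y)=\inf_v\{vy+\mathbb E_{x'}U(x',v)\}$. By the choice of extension, the infimum is attained in $J$. This proves (4).

If the $U(x,\cdot)$ are call functions of laws on $[0,1]$ and $J=[0,1]$, then (4) vanishes at $y=0$ and has slopes in $[0,1]$. Interpolation and uniform limits preserve these properties, so $F_k$, $F_Y$ and $F^*$ correspond to laws on $[0,1]$. Since $F^*(x',z)\le vz+W^*(x',v)$, the equation $F^*=\mathbf TF^*$ gives

$$F^*(x,y)-(c+\gamma v)y\le\gamma\,\mathbb E_{x'}W^*(x',v).$$

Maximizing over $y$ proves (5).

Part 1 of Lemma 3 follows by induction from $\mathcal I_YF^*\le F^*$ and $0\le F_Y\le y$. For part 2, the identity $H-1=\gamma H$ gives $G-H\ell\le\mathbf T\mathcal I_Y(G-H\ell)$. Iterate this inequality and pass to the limit. ∎

### A.2 Proof of Proposition 1

Fix a policy and $w_0\in\mathbb R$, and put $w_{t+1}=(w_t-c(x_t,a_t))/\gamma$. By (5), $\gamma^tW^*(x_t,w_t)$ is a bounded submartingale. It converges to $(Z-w_0)^+$, because $(-w)^+\le W^*(x,w)\le(1-w)^+$. Hence $W^*(x,w_0)\le\mathbb E(Z-w_0)^+$, and (1) gives the inequality.

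With a single action, (4) says that $\mathbf T$ maps a family of laws $(Z'_{x'})$ to the law of $c+\gamma Z'_{x'}$ with $x'\sim P(\cdot|x)$. The laws of the total cost are a fixed point of this map, which gives equality. ∎

### A.3 Proof of Theorem 4

Let $b\in[0,1]$ and $\delta>0$. Suppose that every cell $[u,v]$ of a grid $Y$ satisfies

$$v-u\le\delta(u+b). \tag{7}$$

Here we allow the points to accumulate at $0$. Put $\eta=\delta\sqrt H$. We may assume $\eta\le1$, since otherwise the bounds derived below exceed $1$. With $D=1+3\eta$, define on $J=[0,1]$

$$U(x,w)=\frac{(1+\eta(1-w))\,W^*(x,w)+\eta b(1-w)^2/2}{D},\qquad G=U^\flat.$$

Then $F^*-3\eta y\le F^*/D\le G\le y$. Note that $G$ depends on the grid only through $\delta$ and $b$.

*Interpolation error of $G$.* Write $p=-\partial_wW^*\in[0,1]$. Convexity and $W^*(x,1)=0$ give $W^*\le p$ on $[0,1]$. Therefore

$$0\le-DU'\le(1+2\eta)p+\eta b\le D,\qquad DU''\ge\eta(2p+b),$$

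the second inequality holding in the sense of measures. So Lemma 2 applies to $U$. Since $D\le4$, we also get $U''\ge\frac\eta5(|U'|+b)$.

The slopes of $G(x,\cdot)$ are the minimizers in the definition of $U^\flat$. Take $y<y'$ in a cell $[u,v]$, with minimizers $w\ge w'$. On $(w',w)$ we have $y\le|U'|\le y'$. Hence $y'-y\ge\frac\eta5(u+b)(w-w')$, and (7) gives $w-w'\le5\delta/\eta$. By (6),

$$G-\mathcal I_YG\le\frac{2\delta^2}{\eta}(y+b).$$

*Bellman residual of $G$.* Let $v\in[0,1]$ and $w=c+\gamma v$. Then $|w-v|\le1/H$, and $(1-w)^2\le(1-\gamma)+\gamma(1-v)^2$ by convexity. Together with (5), this gives

$$U(x,w)\le\gamma\,\mathbb E_{x'}U(x',v)+\frac\eta H\big(\mathbb E_{x'}U(x',v)+b\big).$$

Let $(a,v)$ attain the minimum in (4). Comparing with $v=1$, where $U$ vanishes, shows that $\mathbb E_{x'}U(x',v)\le y$. Since $G(x,y)\le wy+U(x,w)$, we get $G\le\mathbf TG+\frac\eta H(y+b)$. Combining the two estimates,

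$$G\le\mathbf T\mathcal I_YG+\frac{3\eta}H(y+b). \tag{8}$$

*Part 2.* The bound is trivial unless $L\le N-1$. In that case $S_{N-1}$ satisfies (7) with $b=\alpha$ and $\delta=e^{L/(N-1)}-1\le4L/N$. Lemma 3 and (8) give $F_Y\ge F^*-6\eta(y+\alpha)$. Divide by $y\ge\alpha$.

*Part 1.* Take $b=0$ and $\delta=\theta-1$. Let $Y_k'$ be $Y_k$ with the points $y_2\theta^{-i}$, $i\ge1$, added. Then $Y'_k$ satisfies (7). On $[0,y_2]$, condition (3) gives $\mathcal I_{Y_k}F_k=yV_k(x,y_2)\ge F_k-\epsilon y$. Hence $\mathcal I_{Y_k}F_k\ge\mathcal I_{Y'_k}F_k-\epsilon y$ everywhere.

By (8) and induction, $F_k\ge G-e_ky$, where $e_0=1$ and $e_{k+1}=\gamma(e_k+\epsilon)+3\eta/H$. Thus $e_k\le\gamma^k+\gamma H\epsilon+3\eta$, and $G\ge F^*-3\eta y$ finishes the proof. ∎

### A.4 Proof of Theorem 5: the Second-Order Bound

Let $f$ correspond to a law on $[0,1]$, and select points for $f$ as in Algorithm 1. There are at most $2m\le N$ of them. On each cell $[u,v]$, the slopes of $f$ lie in an interval of length $1/m$, and $v-u\le(e^{L/m}-1)(u+\alpha)$.

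If $L\le m$, then (6) bounds the interpolation error by $(v-u)/(4m)\le L(y+\alpha)/m^2$. If $L>m$, it bounds the error by $y/m\le Ly/m^2$. Since $m\ge N/3$, the error is always at most

$$\ell(y)=9L(y+\alpha)/N^2.$$

For Algorithm 1, this gives $F_{k+1}\ge\mathbf TF_k-\gamma\ell$. By induction, $F_k\ge F^*-\gamma^ky-H\ell$, which proves part 1.

If instead $Y$ is selected for $F^*$, then $F^*\le\mathbf T\mathcal I_YF^*+\ell$. Lemma 3 then proves part 2 for $N\ge H$. ∎

### A.5 Proof of Theorem 5: the Horizon-Independent Bound

We prove the following claim, with an absolute constant $A\ge2$ fixed in Step 4.

**Claim.** *If $1/H\le\sigma\le1/(2AL)$, there is a grid $Y$ of size at most $C/\sigma$ with $F_Y\ge F^*-2A\sigma L(y+\alpha)$. Here $C\ge1$ is absolute.*

For $N\le H$, take $\sigma=C/N\ge1/H$. If $\sigma>1/(2AL)$, part 2 is trivial. Otherwise it follows from the claim and Lemma 3.

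**The construction.** Let $\xi$ be a standard logistic variable. Its density $q$ satisfies $|q'|\le q$, $|q''|\le q$ and $q(t)\le\mathbb P(\xi>t)\le e^{-t}$. For a bounded variable $Z$ independent of $\xi$, let $\rho$ be the density of $Z+\sigma\xi$, let $p(w)=\mathbb P(Z+\sigma\xi>w)$, and put $\kappa=L(p+\alpha)$. Then

$$\log\rho,\ \log p,\ \log\kappa\ \text{ are }\tfrac1\sigma\text{-Lipschitz},\qquad\int_{\mathbb R}\frac\rho\kappa=\frac1L\log\frac{1+\alpha}\alpha=1. \tag{9}$$

Cut $\rho$ into layers by setting

$$\psi_j=\min\{\rho,(2^j-1)\kappa\},\qquad\varphi_j=\psi_{j+1}-\psi_j\qquad(j\ge0).$$

Since $\rho/\kappa$ is bounded, only finitely many $\varphi_j$ are nonzero. They sum to $\rho$, and they satisfy $0\le\varphi_j\le2^j\kappa$ and $|\varphi_j'|\le3\cdot2^j\kappa/\sigma$.

Let $h=\sigma/4$ and $h_j=2^{-j}h$. With independent fair signs, put $\zeta_j=\sum_{0\le i<j}\pm h_i$ for $0\le j\le\infty$. Let $\mathrm{rd}_j$ denote unbiased random rounding to the two neighbouring points of the lattice $h_j(\mathbb Z+\frac12)$. Define

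$$g_j(u,w)=\mathbb E\big(\mathrm{rd}_j(u+\zeta_j)-w\big)^+,\qquad U_Z(w)=\sum_j\int g_j(u,w)\,\varphi_j(u)\,du.$$

Thus $U_Z$ is the call function of a discrete law obtained from $Z$ by mean-preserving spreads. In particular, $U_Z(w)\ge\mathbb E(Z-w)^+$.

A centred variable in $[-h_j,h_j]$ is dominated in convex order by a fair $\pm h_j$. Therefore

$$\mathbb E(u+\zeta_j-w)^+\le g_j(u,w)\le\mathbb E(u+\zeta_{j+1}-w)^+.$$

Consequently $e_j(u,w)=\mathbb E(u+\zeta_\infty-w)^+-g_j(u,w)$ is nonnegative and decreases to $0$ as $j\to\infty$. It vanishes for $|u-w|\ge2h$, and

$$\int e_j(u,w)\,du\le\tfrac12\mathrm{Var}(\zeta_\infty-\zeta_j)\le h_j^2.$$

Put $\Xi=\sigma\xi+\zeta_\infty$ and $B_Z(w)=\mathbb E(Z+\Xi-w)^+$. Then $U_Z=B_Z-R_Z$, where summation by parts gives

$$R_Z(w)=\sum_{j\ge0}\int e_j\,\varphi_j\,du=\sum_{j\ge1}\int(e_{j-1}-e_j)\,\psi_j\,du. \tag{10}$$

The first form and (9) show that $0\le R_Z(w)=O(h^2\kappa(w))$.

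**Step 1: $U_Z$ has $O(1/\sigma)$ kinks in $[0,2]$.** Layer $j$ places atoms only within distance $2h$ of points where $\rho/\kappa>2^j-1$. It places at most $2^j+1$ atoms in any interval of length $h$. By (9), an interval of length $h$ containing $w$ therefore has $O(1+\rho(w)/\kappa(w))$ atoms. Average over $w$ in the interval, sum over intervals covering $[0,2]$, and use the integral in (9).

**Step 2: inequalities between mixtures are preserved.** Let $(\pi_i)$ be a finite probability vector. We show that

$$\mathbb E(Z-w)^+\le\sum_i\pi_i\,\mathbb E(Z_i-w)^+\ \text{ for all }w\quad\Longrightarrow\quad U_Z\le\sum_i\pi_iU_{Z_i}. \tag{11}$$

Let $Z'$ have the mixture law. The functions $\rho$, $\kappa$ and $B$ are affine in the law, and $\psi_j$ is concave in $(\rho,\kappa)$. The second form of (10) has nonnegative weights, so $U_{Z'}\le\sum_i\pi_iU_{Z_i}$.

It remains to show $U_Z\le U_{Z'}$. Put $s(w)=\mathbb E(Z'+\sigma\xi-w)^+-\mathbb E(Z+\sigma\xi-w)^+$. This is a bounded nonnegative function convolved with the density of $\sigma\xi$. Hence $|s'|\le s/\sigma$ and $|s''|\le s/\sigma^2$.

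Passing from $Z$ to $Z'$ changes $\rho$ by $s''$ and $\kappa$ by $-Ls'$. Since $\sigma L\le1$, it changes $\psi_j$ by at most $2^js/\sigma^2$. Using $2h/\sigma=1/2$, we obtain

$$|R_{Z'}(w)-R_Z(w)|\le e^{1/2}\frac{s(w)}{\sigma^2}\sum_{j\ge1}2^jh_{j-1}^2=\frac{e^{1/2}}4\,s(w),$$

$$B_{Z'}(w)-B_Z(w)=\mathbb E\,s(w-\zeta_\infty)\ge e^{-1/2}s(w).$$

Since $e<4$, this proves (11).

**Step 3: $R_Z$ is stable under small displacements.** We show that if $|Z'-Z|\le\tau$, $|w'-w|\le\tau$ and $\tau\le3\sigma$, then

$$R_{Z'}(w)\le R_Z(w')+O(\tau\sigma\kappa(w)), \tag{12}$$

where $\kappa$ belongs to $Z$.

Replacing $Z$ by $Z'$ multiplies $\rho$ and $\kappa$, and hence every $\psi_j$, by at most $e^{\tau/\sigma}$. By (10),

$$R_{Z'}(w)\le e^{\tau/\sigma}R_Z(w)=R_Z(w)+O(\tau\sigma\kappa(w)).$$

In view of (9), it now suffices to prove $|R_Z'(w)|=O(h\kappa(w))$ for almost every $w$.

Let $Q_j(w)=\int\mathbb E(u+\zeta_j-w)^+\varphi_j(u)\,du$. Then $Q_j''(w)=\mathbb E\varphi_j(w-\zeta_j)$, and $Q_j'''=O(2^j\kappa(w)/h)$ within distance $2h$ of $w$. The $j$th term in the first form of (10) is the difference of two functions.

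- The first is $\mathbb E\,Q_j(w-(\zeta_\infty-\zeta_j))$. The displacement is centred and at most $2h_j$, so the derivative is $Q_j'(w)+O(2^{-j}h\kappa(w))$.
- The second is the linear interpolant of $Q_j$ on $h_j(\mathbb Z+\frac12)$. Its slope is the average of $Q_j'$ over the cell containing $w$. This equals $Q_j'(w)+(w_j-w)Q_j''(w)+O(2^{-j}h\kappa(w))$, where the midpoint $w_j$ of the cell is the point of $h_j\mathbb Z$ nearest to $w$.

Replacing $\zeta_j$ by $\zeta_\infty$ in $(w_j-w)Q_j''(w)$ costs a further $O(2^{-j}h\kappa(w))$. Summing over $j$,

$$R_Z'(w)=\mathbb E\sum_j(w-w_j)\,\varphi_j(w-\zeta_\infty)+O(h\kappa(w)).$$

Fix $u=w-\zeta_\infty$. There is an index $i$ such that $\varphi_j(u)=2^j\kappa(u)$ for $j<i$ and $\varphi_j(u)=0$ for $j>i$. The term $j=i$ is at most $h\kappa(u)/2$ in absolute value. Writing $\{\cdot\}$ for the fractional part, we have for almost every $w$

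$$2^j(w-w_j)=h\big(\{2^{j+1}w/h\}-\{2^jw/h\}\big).$$

The terms with $j<i$ therefore telescope, and their sum is at most $h\kappa(u)$ in absolute value. This proves the derivative bound, and hence (12).

**Step 4: an approximate subsolution.** Put $U(x,\cdot)=U_{Z_x}$ and $d=A\sigma L/H$, so that $2d\le1/H$. Fix $x$, $a$ and $v\in[0,2]$, and let

$$w=c+\gamma v,\qquad Z=Z_x,\qquad Z'=(Z_x-c)/\gamma.$$

Then $|Z'-Z|\le2/H$. Also $w+2d\in[0,2]$, and the interval $[w,w+2d]$ lies within distance $3/H\le3\sigma$ of $v$. By (5) and (11),

$$U_{Z'}(v)\le\mathbb E_{x'}U(x',v). \tag{13}$$

We compare $U_Z(w+2d)$ with $\gamma U_{Z'}(v)$ through three estimates, in which $p$ belongs to $Z$.

First, $\Xi\le\sigma(\xi+\frac12)$ and $AL-\frac12\ge L$. Hence $\mathbb E(\Xi-A\sigma L)^+\le\sigma e^{-L}\le\sigma\alpha$, and

$$B_Z(w+d)\le\mathbb E(Z+\gamma\Xi-w)^++\mathbb E(\Xi/H-d)^+\le\gamma B_{Z'}(v)+d\alpha.$$

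Second, by (9), $-B_Z'=\mathbb E\,p(\cdot-\zeta_\infty)\ge e^{-4}p(v)$ on $[w,w+2d]$. Hence

$$B_Z(w+2d)\le B_Z(w+d)-e^{-4}d\,p(v).$$

Third, (12) with $\tau=3/H$ gives an absolute constant $C_1$, independent of $A$, such that

$$\gamma R_{Z'}(v)\le R_Z(w+2d)+\frac{C_1}A\,d\,(p(v)+\alpha).$$

Choose $A=\max\{2,e^4C_1\}$. Adding the three estimates and using (13),

$$U(x,c+\gamma v+2d)\le\gamma\,\mathbb E_{x'}U(x',v)+2d\alpha. \tag{14}$$

**Step 5: the grid.** Let $G=U^\flat$ with $J=[0,2]$. Then $G\ge F^*$, because $U\ge W^*$. By (14) and (4), $G\le\mathbf TG+2d(y+\alpha)$.

The function $G(x,\cdot)$ is piecewise linear, and its breakpoints are absolute values of slopes of $U(x,\cdot)$ on $J$. By Step 1 there are $O(1/\sigma)$ of them. Let $Y(x)$ consist of these breakpoints together with $0$ and $1$. Then $\mathcal I_YG=G$, and Lemma 3 gives $F_Y\ge F^*-2Hd(y+\alpha)$. This is the claim. ∎

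### A.6 Proof of Theorem 6, Part 1

Let $q=\lceil\sqrt H\rceil$. We show that if a window $[p-r,p+r]\subset[\alpha,1]$ has at most $q$ grid points in its interior, then some chain has error $\Omega(r/p)$.

This implies both statements. For a grid of size $N$, split $[\alpha,1]$ into $\lceil N/q\rceil$ intervals with the same endpoint ratio $e^s$. One of them has at most $q$ interior grid points, and for it $r/p=\tanh(s/2)=\Omega(\min\{1,\sqrt HL/N\})$. For a grid of ratio $\theta$, use the window $[\max\{1/2,\theta^{-q}\},1]$.

*The chain.* Put $m=2q+2$, $\sigma=r/m$ and $n=2m^2=O(H)$. Let $p_0=p,p_1,\dots,p_n$ be a simple random walk with step $\sigma$, stopped at $p\pm r$. Its expected time to reach an endpoint is $m^2$. So $p_n$ equals each endpoint with probability at least $1/4$.

From $x_0$, the chain enters the walk, with states $(t,p_t)$, with probability $\alpha/p$. Otherwise it moves to a cost-free absorbing state. From $(n,p_n)$, it moves with probability $p_n$ to an absorbing state of cost $1-\gamma$, and otherwise to the cost-free one. All other costs are zero. The total cost is $\gamma^{n+2}$ with probability $\alpha$ and zero otherwise, so $V^*(x_0,\alpha)=\gamma^{n+2}=\Omega(1)$.

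Unroll $F_Y=\mathbf T\mathcal I_YF_Y$ from $(x_0,\alpha)$, reading each interpolation as unbiased rounding to the grid. Since $F_Y$ is nondecreasing in $y$, the first maximization may assign level $p$ to the walk. We obtain a martingale $(y_t,p_t)_{-1\le t\le n}$, with $y_{-1}=p_{-1}=p$ and $y_t\in Y$ for $t\ge0$, such that

$$V_Y(x_0,\alpha)=\gamma^{n+2}\,\mathbb E\min\{y_n,p_n\}/p.$$

With $D_t=y_t-p_t$, the error is therefore $\gamma^{n+2}\,\mathbb E|D_n|/(2p)$.

*The level cannot follow the walk.* Let $E$ be the set of points of the window at distance more than $\sigma$ from $Y$. Its measure is at least $2r-2\sigma(q+1)=r$. Put $\phi(y)=\int_E(y-u)^+du$. Let $\Psi$ satisfy $\Psi(0)=\Psi'(0)=0$ and $\Psi''=\mathbf 1_{[-2r,2r]}$. Both functions are convex and $2r$-Lipschitz. We claim that at every step

$$\phi(y_t)-\phi(y_{t-1})-\phi'(y_{t-1})(y_t-y_{t-1})\le\Psi(D_t)-\Psi(D_{t-1})-\Psi'(D_{t-1})(D_t-D_{t-1}).$$

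The left side is the integral of $|y_t-u|$ over those $u\in E$ that lie between $y_{t-1}$ and $y_t$. Every such $u$ satisfies $|u-y_{t-1}|\ge|p_t-p_{t-1}|$. For $t\ge1$ this holds because $y_{t-1}\in Y$, and for $t=0$ the right side is zero. Hence $v=u-p_t$ lies between $D_{t-1}$ and $D_t$. Moreover $|v|\le2r$ and $|y_t-u|=|D_t-v|$. Substituting $v$ for $u$ proves the claim.

Taking expectations and summing gives $\mathbb E\phi(y_n)-\phi(p)\le\mathbb E\Psi(D_n)\le2r\,\mathbb E|D_n|$. Since $\phi$ is $2r$-Lipschitz,

$$4r\,\mathbb E|D_n|\ge\mathbb E\phi(p_n)-\phi(p)\ge\frac14\int_E(r-|u-p|)\,du\ge\frac{r^2}{16}.$$

The middle inequality uses $\mathbb Ep_n=p$ and the endpoint probabilities. Thus $\mathbb E|D_n|\ge r/64$, as required. ∎

### A.7 Proof of Theorem 6, Part 2

The chain pays a sum of independent costs. Every interpolation merges outcomes, and we show that these merges must lower an exponential moment, wherever the points are placed.

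**The costs.** Put

$$n=\lfloor K\rfloor,\qquad R=22N,\qquad\Lambda=\min\{\log(1/\alpha),\,N/\sqrt K\}\ge\log2,\qquad\lambda=\Lambda/R.$$

Let $a_0=4N$. For $1\le t\le n$, let $a_t=2^{3i/4}$, where $2^i$ is the largest power of two dividing $t$. Then $\sum_{t\ge1}a_t\le n\sum_{i\ge0}2^{-i/4}\le7N$.

Let $X_0,\dots,X_n$ be independent, where $X_t$ has density proportional to $e^{-\lambda x}(a_t-|x-a_t|)^+$. Put $S_t=X_0+\dots+X_t\in[0,R]$ and $z_t=\mathbb Ee^{\lambda S_t}$, with $z_{-1}=1$. Under the tilted measure $\mathbb Q$ with density $e^{\lambda S_n}/z_n$, the $X_t$ are independent and triangular with half-widths $a_t$.

**Step 1: repeated merging loses exponential moment.** Let $M_{-1}=0$. Suppose each $M_t$ takes at most $N$ values and satisfies $M_t\le_{\rm cx}M_{t-1}+X_t$, with independent summands. We show that

$$1-\frac{\mathbb Ee^{\lambda M_n}}{z_n}\ge\frac{\min\{1,\lambda^2n\}}{58}. \tag{15}$$

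The left side equals $\sum_{s=0}^n\ell_s$, where $\ell_s=\big(\mathbb Ee^{\lambda(M_{s-1}+X_s)}-\mathbb Ee^{\lambda M_s}\big)/z_s\ge0$.

Fix $t$. Let $E_t$ be the set of points at distance more than $1$ from every value of $M_t$. Let $\xi$ be an independent triangular variable on $[-1,1]$. For $-1\le s\le t$, define

$$\chi_s(x)=\mathbb Q(x+\xi+X_{s+1}+\dots+X_t\in E_t),\qquad\phi_s(x)=e^{\lambda x}\chi_s(x)/z_s.$$

Then $\mathbb E\phi_s(x+X_s)=\phi_{s-1}(x)$ and $\phi_t(M_t)=0$. The complement of $E_t$ has measure at most $2N$, and the $\mathbb Q$-density of $X_0$ is at most $1/(4N)$. So $\phi_{-1}(0)\ge1/2$, and telescoping gives

$$\frac12\le\sum_{s=0}^t\big[\mathbb E\phi_s(M_{s-1}+X_s)-\mathbb E\phi_s(M_s)\big]. \tag{16}$$

Convolving a $[0,1]$-valued function with a triangular density of half-width $a$ bounds its first two derivatives by $1/a$ and $2/a^2$. Any $d$ consecutive positive integers include a multiple of a power of two larger than $d/2$. Put $\sigma_0=1$ and $\sigma_d=(d/2)^{3/4}$ for $d\ge1$. It follows that $|\chi_s'|\le1/\sigma_{t-s}$ and $|\chi_s''|\le2/\sigma_{t-s}^2$. Therefore

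$$\phi_s''(x)\le\omega_{t-s}\,\frac{\lambda^2e^{\lambda x}}{z_s},\qquad\omega_d=2+\frac3{\lambda^2\sigma_d^2}.$$

So $\omega_{t-s}e^{\lambda x}/z_s-\phi_s(x)$ is convex, and the $s$th bracket in (16) is at most $\omega_{t-s}\ell_s$. Sum (16) over $t=0,\dots,n$ and use $\sum_d\sigma_d^{-2}\le9$:

$$\frac{n+1}2\le\Big(2(n+1)+\frac{27}{\lambda^2}\Big)\sum_s\ell_s.$$

This proves (15).

**Step 2: converting the moment into CVaR.** Let $X_*$ be exponential with rate $\lambda$, with every value above $R$ replaced by $R+1/\lambda$. For $s\in[0,R]$,

$$\mathbb P(X_*+s>R)=e^{-\lambda(R-s)},\qquad\mathbb E(X_*+s-R)^+=e^{-\lambda(R-s)}/\lambda.$$

Put $\alpha_0=e^{-\lambda R}z_n\ge e^{-\Lambda}\ge\alpha$, and let $\beta$ be a Bernoulli variable with mean $\alpha/\alpha_0$. Take $X_*$ and $\beta$ independent of each other and of everything else.

The cost $\beta(X_*+S_n)$ exceeds $R$ with probability exactly $\alpha$. So $w=R$ is optimal in (1), and its CVaR at level $\alpha$ is $R+1/\lambda$. Since $M_n\le_{\rm cx}S_n$, we have $M_n\in[0,R]$. Taking $w=R$ in (1) and using (15),

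$$\mathrm{CVaR}_\alpha\big(\beta(X_*+M_n)\big)\le R+\frac{\mathbb Ee^{\lambda M_n}}{\lambda z_n}\le R+\frac1\lambda-\frac{\min\{1/\lambda,\lambda n\}}{58}. \tag{17}$$

**Step 3: the chain.** Replace each of $X_*,X_n,\dots,X_0$ by its conditional expectation on a fine finite partition of its range. This lowers each variable in convex order, and changes the CVaR of the total by an arbitrarily small amount.

At $x_0$ the chain draws $\beta$. If $\beta=0$, it moves to a cost-free absorbing state. Otherwise it pays the discretized $X_*,X_n,\dots,X_0$ in this order, and then moves to that state.

A variable with range $[0,b]$ is paid as follows. A cost-free *checkpoint* state draws its value $v$. The chain then follows a deterministic path of $d=\lceil bH/R\rceil$ states, one path for each $v$, and all these paths merge at the next checkpoint. The path state visited at time $\tau$ costs $\nu v\gamma^{-\tau}/d$, where $\nu=4^{-8}/R$.

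The lengths $b$ sum to at most $2R+1/\lambda\le3.5R$. So absorption occurs by time $1+2(n+2)+3.5H\le8H$. Since $\gamma^{-H}\le4$, every cost lies in $[0,1/H]$. The total discounted cost is $\nu$ times the discretized version of $\beta(X_*+S_n)$.

Now run (2) with arbitrary grids of size at most $N$. Adding iterations at the start can only increase the result, by monotonicity, so we may assume $k>8H$. By A.2, $\mathbf T$ acts on laws by affine maps and mixtures, which preserve convex order. Interpolation lowers $F(x,\cdot)$ and preserves its value at $y=1$. It therefore replaces a law by one that is smaller in convex order and has fewer than $N$ atoms.

Let $\tau$ be the time of the checkpoint preceding $X_t$. Let $M_t$ have the law corresponding to $\mathcal I_{Y_{k-\tau}}F_{k-\tau}$ at that checkpoint, scaled by $\gamma^\tau/\nu$. These variables satisfy the hypotheses of Step 1. Moreover, the law corresponding to $F_k(x_0,\cdot)$ is dominated in convex order by that of $\nu\beta(X_*+M_n)$. For a fine enough discretization, Proposition 1 and (17) give

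$$(V^*-V_k)(x_0,\alpha)=\Omega\Big(\min\Big\{\frac1\Lambda,\frac{\Lambda K}{N^2}\Big\}\Big).$$

Since $\Lambda\le N/\sqrt K$, the minimum equals $\Lambda K/N^2$. Finally, $\log(1/\alpha)\ge L/2$ for $\alpha\le1/2$, which gives the stated bound. ∎
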